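# Dimension-free error bounds for integration with respect to log-concave densities of bounded ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of an expectation with respect to an unnormalized density $\varrho$ with $\sup\varrho/\inf\varrho\le C$ on a known convex body in $\mathbb R^d$. Without further assumptions, error $\varepsilon$ requires of order $C\varepsilon^{-2}$ function values. For log-concave densities on the cube, the simplex, the Euclidean ball and arbitrary products of these, we prove that of order $\varepsilon^{-2}\log^9(C/\varepsilon)$ function values suffice, whatever the dimension. No Lipschitz condition, smoothness or warm start is assumed, and the integrand is only square integrable. On an arbitrary convex body our bound is nearly linear in $d$. The method is a Metropolis algorithm whose proposal is adapted to the boundary. The main geometric result is that concentration of the uniform distribution in the metric of a logarithmic barrier implies a weak Poincaré inequality, in the same metric, for every log-concave density of bounded ratio.

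## 1. Introduction and results

Let $D\subset\mathbb R^d$ be a convex body, which we take to be open, and let $\mu$ be the uniform distribution on $D$. The task is to approximate
$$
S(f,\varrho)=\int_D f\,\mathrm d\pi=\frac{\int_D f(x)\varrho(x)\,\mathrm dx}{\int_D\varrho(x)\,\mathrm dx},
$$
where $\pi=\pi_\varrho$ is the probability measure with unnormalized density $\varrho$. The body is known, while $f$ and $\varrho$ are given by oracles for function values. As in [MN07] and [Ru12, Chapter 4], only oracle calls are counted. Thus $\mathrm{comp}(\varepsilon,\mathcal F)$ is the least $n$ such that some adaptive randomized algorithm, evaluating $f$ and $\varrho$ at no more than $n$ points, has root mean square error at most $\varepsilon$ on the class $\mathcal F$.

Mathé and Novak [MN07] showed that the complexity is of order $C\varepsilon^{-2}$ if one knows only that $|f|\le1$ and $\sup\varrho/\inf\varrho\le C$. This does not depend on $d$, but $C$ is often astronomically large. One therefore looks for subclasses which are *tractable also with respect to $C$*, meaning that
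$$
\mathrm{comp}(\varepsilon,\mathcal F)\le c\,\varepsilon^{-q_1}d^{q_2}(\log C)^{q_3},\tag{1.1}
$$
see [NW10, p. 541]. Rudolf [Ru12] proved (1.1) with $(q_1,q_2,q_3)=(2,2,3)$. There $D$ is a ball, $\log\varrho$ is concave and Lipschitz continuous, $C$ is the bound implied by the Lipschitz constant, and $f\in L_p$ with $p>2$.

This leaves a basic question. Is a power of the dimension the price for replacing $C$ by $\log C$? We show that it is not on the classical domains, and that the Lipschitz condition can be dropped as well. Let
$$
\mathcal R_C(D)=\{\varrho>0\mid \varrho\text{ log-concave},\ \sup\varrho\le C\inf\varrho\},
$$
$$
\mathcal F^{\rm lc}_C(D)=\{(f,\varrho)\mid\varrho\in\mathcal R_C(D),\ \|f\|_2\le1\},
$$
where $\|\cdot\|_p$ is the norm of $L_p(\pi_\varrho)$. Throughout, $C\ge3$ and $0<\varepsilon\le1/2$. We write $a\prec b$ if $a\le cb$ with an absolute constant $c$. The main result is the following.

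**Theorem 4.1.**

(i) *Let $D$ be an affine image of a product of Euclidean balls and simplices, of any number and any dimensions. Then*
$$
\mathrm{comp}(\varepsilon,\mathcal F_C^{\rm lc}(D))\prec\varepsilon^{-2}\log^9(C/\varepsilon).
$$
*For a single ball the exponent $9$ can be replaced by $5$.*

(ii) *Let $D$ be the set of positive definite real $k\times k$ matrices with trace one, or with unit diagonal, where $k\ge2$. Then*
$$
\mathrm{comp}(\varepsilon,\mathcal F_C^{\rm lc}(D))\prec\varepsilon^{-2}\log^9(C/\varepsilon)\,\log^5k .
$$

(iii) *For every convex body $D\subset\mathbb R^d$,*
$$
\mathrm{comp}(\varepsilon,\mathcal F_C^{\rm lc}(D))\prec d\,\varepsilon^{-2}\log^2C\,\log^3(dC/\varepsilon).
$$

In particular, (1.1) holds on the cube, the simplex and the ball with $q_2=0$, $q_3=9$ and any $q_1>2$. On the cube one must have $q_1\ge2$, and $q_3\ge1$ if $q_2=0$, see Theorem 4.2. The proof also yields a sample within total variation distance $\varepsilon$ of $\pi$ from $\prec\log^9(C/\varepsilon)$ values of $\varrho$. In high dimension this is far fewer values than one needs to compute a single gradient.

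The difficulty lies at the boundary. Let $D$ be the unit ball of a norm, let $H=\log C\le 2d$, and consider
$$
-\log\varrho(x)=\max\{0,\ H-2d(1-\|x\|)\}.
$$
Then $\varrho\in\mathcal R_C(D)$. The Lipschitz constant of $\log\varrho$ is $2d$, and the thin layer in which $\varrho$ varies carries almost all of the volume when $C$ is large. Bounds in terms of a Lipschitz constant are therefore not dimension-free on $\mathcal R_C(D)$.

Our approach has two parts. In Section 2 we give $D$ a Riemannian metric whose unit ellipsoids lie in $D$. In such a metric every $\log\varrho$ has Lipschitz constant at most $\log C$. We use the resolvent of the associated $\mu$-reversible diffusion as a Metropolis proposal, and we obtain an explicit error bound from a weak Poincaré inequality for $\pi$.

In Section 3 we prove this inequality. For the logarithmic barrier of a polytope or a spectrahedron we reduce it to a property of the known measure $\mu$ alone.

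**Theorem 3.6.** *Suppose that $\mu$ has concentration constant $\kappa$ in the metric of the logarithmic barrier. Then for all $\varrho\in\mathcal R_C(D)$, all $s\in(0,1)$ and all bounded $u$ of finite energy,*
$$
\operatorname{Var}_\pi(u)\le 25000\,\kappa^4\log^4(66C/s)\int_D\Gamma(u)\,\mathrm d\pi+s\|u\|_\infty^2 ,
$$
*where $\Gamma(u)$ is the squared length of the Riemannian gradient.*

Section 4 combines the two parts. Earlier work is discussed at the end of each section, and the published results that we use are stated in the Appendix.

## 2. A Metropolis algorithm adapted to the boundary

Fix $\varrho\in\mathcal R_C(D)$. In the analysis we normalize $\int\varrho\,\mathrm d\mu=1$, so that $C^{-1}\le\varrho\le C$. We write
$$
H=\log C,\qquad V=-\log\varrho,\qquad q=\sqrt\varrho .
$$

### 2.1. Markov chains

**Definition 2.1 (admissible metric).** Let $G$ be a continuous map from $D$ to the positive definite $d\times d$ matrices, and put $|v|_x^2=v^TG(x)v$. We call $G$ *admissible* if $|v|_x<1$ implies $x+v\in D$.

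For such a metric set
$$
\Gamma(u,v)=\nabla u^TG^{-1}\nabla v,\qquad \mathcal E(u,v)=\int\Gamma(u,v)\,\mathrm d\mu,
$$
with $\Gamma(u)=\Gamma(u,u)$ and $\mathcal E(u)=\mathcal E(u,u)$. Let $W$ be the Hilbert space of weakly differentiable $u\in L_2(\mu)$ with $\mathcal E(u)<\infty$. Its bounded elements form an algebra, and the usual product and chain rules hold.

The convex function $V$ is locally Lipschitz. If it is differentiable at $x$ and $|v|_x<1$, then $\nabla V(x)^Tv\le V(x+v)-V(x)\le H$. Hence
$$
\Gamma(V)\le H^2\quad\text{almost everywhere}.\tag{2.1}
$$

For $t\ge1$ put $h=(2t^2H^2)^{-1}$. For $u\in L_2(\mu)$ the Riesz representation theorem gives a unique $Ru\in W$ with
$$
\int (Ru)\,\varphi\,\mathrm d\mu+h\,\mathcal E(Ru,\varphi)=\int u\varphi\,\mathrm d\mu,\qquad\varphi\in W.\tag{2.2}
$$
The operator $R$ is self-adjoint on $L_2(\mu)$, and $R1=1$. Taking the negative part of $Ru$ as $\varphi$ shows that $u\ge0$ implies $Ru\ge0$. Thus $R$ is given by a transition kernel $R(x,\mathrm dy)$ which is reversible with respect to $\mu$. It describes the diffusion associated with $\mathcal E$, run for an exponential time of mean $h$. It does not depend on $\varrho$, so a draw from it requires no oracle call.

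> **Procedure Step$(x,t)$.** Draw $y$ from $R(x,\cdot)$. Return $y$ with probability $\frac12\min\{1,\varrho(y)/\varrho(x)\}$, and return $x$ otherwise.

This is a lazy Metropolis step, and it needs one new value of $\varrho$. Its Markov operator $P_t$ is self-adjoint and positive semi-definite on $L_2(\pi)$. With the inner product of $L_2(\pi)$ we have
$$
\langle f,(I-P_t)f\rangle=\frac14\iint(f(x)-f(y))^2\min\{\varrho(x),\varrho(y)\}\,R(x,\mathrm dy)\,\mu(\mathrm dx).\tag{2.3}
$$

We first show that a proposal rarely changes $\varrho$ by much. Define the symmetric measure $m$, the set $N$ and the function $w$ by
$$
m(\mathrm dx,\mathrm dy)=q(x)q(y)R(x,\mathrm dy)\mu(\mathrm dx),\qquad N=\{(x,y)\mid V(y)-V(x)>\tfrac12\},\qquad w=Rq,
$$
and let $B=\{w<q/2\}$.

**Lemma 2.2.** *We have $m(N)\le2e^{-t/2}$ and $\pi(B)\le9e^{-t/2}$.*

*Proof.* Let $z=e^{-tV}R(e^{tV}q)$. Apply (2.2) with $u=e^{tV}q$ and $\varphi=e^{-tV}z$. Since
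$$
\Gamma(e^{tV}z,e^{-tV}z)=\Gamma(z)-t^2z^2\Gamma(V),
$$
inequality (2.1) and the choice of $h$ give
$$
\frac12\int z^2\,\mathrm d\mu\le\int qz\,\mathrm d\mu\le\Big(\int z^2\,\mathrm d\mu\Big)^{1/2}.
$$
Consequently
$$
\int e^{t(V(y)-V(x))}\,m(\mathrm dx,\mathrm dy)=\int qz\,\mathrm d\mu\le2,
$$
and the first claim follows. Let $p(x)=R(x,\{y\mid(x,y)\in N\})$. The same estimate yields
$$
\int p\,\mathrm d\pi=\int_Ne^{(V(y)-V(x))/2}\,m(\mathrm dx,\mathrm dy)\le2e^{1/4}e^{-t/2}\le3e^{-t/2}.
$$
Finally $w\ge(1-p)e^{-1/4}q$, so $p>1/3$ on $B$. This proves the second claim. ∎

The set $B$ has small measure, but it might still be a thin wall that the chain cannot cross. The next lemma excludes this.

**Lemma 2.3.** *The function $\chi=\min\{1,2w/q\}$ satisfies $\int\Gamma(\chi)\,\mathrm d\pi\le H^2\pi(B)$.*

*Proof.* Let $\varphi=(q/2-w)_+$. By (2.2) we have $h\,\mathcal E(w,\varphi)=\int(q-w)\varphi\,\mathrm d\mu\ge0$. Hence
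$$
\mathcal E(\varphi)=\tfrac12\mathcal E(q,\varphi)-\mathcal E(w,\varphi)\le\tfrac12\Big(\int_B\Gamma(q)\,\mathrm d\mu\Big)^{1/2}\mathcal E(\varphi)^{1/2}.
$$
By (2.1) we have $\Gamma(q)\le H^2q^2/4$, and so $\mathcal E(\varphi)^{1/2}\le\frac H4\pi(B)^{1/2}$.

Since $\chi=1-2\varphi/q$, we have $q\nabla\chi=-2\nabla\varphi+(2\varphi/q)\nabla q$, where $0\le2\varphi/q\le\mathbf 1_B$. The triangle inequality gives
$$
\Big(\int q^2\Gamma(\chi)\,\mathrm d\mu\Big)^{1/2}\le\Big(\frac H2+\frac H2\Big)\pi(B)^{1/2}.\qquad∎
$$

### 2.2. Error bounds

**Definition 2.4 (weak Poincaré inequality).** Let $K\ge1$ and $s\ge0$. We say that $\pi$ satisfies $\mathrm{WP}(K,s)$ if
$$
\operatorname{Var}_\pi(u)\le K\int\Gamma(u)\,\mathrm d\pi+s\|u\|^2_\infty\qquad\text{for all bounded }u\in W.
$$

It suffices to verify this for locally Lipschitz $u$. Indeed, smooth functions are dense in $W$ by the Meyers–Serrin argument, and they can be truncated at $\pm\|u\|_\infty$.

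**Proposition 2.5.** *Suppose that $\pi$ satisfies $\mathrm{WP}(K,s)$, and put*
$$
\tau_t=100KH^2t^2,\qquad\zeta_t=4\tau_te^{-t/2}+2s.
$$
*Then every bounded measurable $f$ satisfies*
$$
\operatorname{Var}_\pi(f)\le\tau_t\langle f,(I-P_t)f\rangle+\zeta_t\|f\|_\infty^2.\tag{2.4}
$$
*If $g$ is bounded and $\int g\,\mathrm d\pi=0$, then*
$$
\|P_t^jg\|_2^2\le e^{-j/\tau_t}\|g\|_2^2+\zeta_t\|g\|_\infty^2,\qquad j\ge0.\tag{2.5}
$$

*Proof.* Assume $\|f\|_\infty\le1$ and let $v=R(qf)/w$. Since $w\ge\inf q>0$, we have $v\in W$ and $|v|\le1$. Put
$$
Q=\frac12\int(f(x)-f(y))^2\,m(\mathrm dx,\mathrm dy)=\int qw\,(f^2-fv)\,\mathrm d\mu .
$$
Apply (2.2) with $(u,\varphi)=(qf,wv)$ and with $(u,\varphi)=(q,wv^2)$, and subtract. Because $\Gamma(wv)-\Gamma(w,wv^2)=w^2\Gamma(v)$, this gives
$$
h\int w^2\Gamma(v)\,\mathrm d\mu=\int qw\,(fv-v^2)\,\mathrm d\mu .
$$
We obtain the identity
$$
Q=\int qw\,(f-v)^2\,\mathrm d\mu+h\int w^2\Gamma(v)\,\mathrm d\mu.\tag{2.6}
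$$

Now let $u=\chi v$, so that $|u|\le1$. Outside $B$ we have $u=v$ and $q\le2w$, and everywhere $\chi q\le2w$. Thus (2.6) and Lemma 2.3 imply
$$
\int(f-u)^2\,\mathrm d\pi\le2Q+4\pi(B),\qquad\int\Gamma(u)\,\mathrm d\pi\le\frac{8Q}h+2H^2\pi(B).
$$
With $a=KH^2t^2\ge1$, the weak Poincaré inequality gives
$$
\operatorname{Var}_\pi(f)\le2\int(f-u)^2\,\mathrm d\pi+2\operatorname{Var}_\pi(u)\le36aQ+12a\,\pi(B)+2s.
$$

If $|V(x)-V(y)|\le1/2$, then $q(x)q(y)\le e^{1/4}\min\{\varrho(x),\varrho(y)\}$. By (2.3) and the symmetry of $m$,
$$
Q\le2e^{1/4}\langle f,(I-P_t)f\rangle+4m(N).
$$
Together with Lemma 2.2 this proves (2.4), since $72e^{1/4}\le100$ and $288+108\le400$.

Since $0\le P_t\le I$, inequality (2.4) yields
$$
\|P_tg\|_2^2\le\langle g,P_tg\rangle\le(1-\tau_t^{-1})\|g\|_2^2+\tau_t^{-1}\zeta_t\|g\|_\infty^2 .
$$
The operator $P_t$ preserves the mean and does not increase $\|\cdot\|_\infty$. Iteration gives (2.5). ∎

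### 2.3. Burn-in

We use smaller steps during the burn-in than afterwards. Given $K$, $C$ and $\varepsilon$, set
$$
\delta=(\varepsilon/2)^{10},\qquad t=4\log(7200KH^2/\delta),\qquad t_0=t+8H,
$$
$$
n_0=\lceil\tau_{t_0}\log(C/\delta)\rceil,\qquad n=\lceil20\,\tau_t\,\varepsilon^{-2}\rceil .
$$

> **Algorithm $S_{n,n_0}$.** Draw $X_0$ from $\mu$. Let $X_j=\mathrm{Step}(X_{j-1},t_0)$ for $1\le j\le n_0$, and $X_j=\mathrm{Step}(X_{j-1},t)$ for $n_0<j\le n_0+n$. Return
> $$S_{n,n_0}(f,\varrho)=\frac1n\sum_{j=1}^n\bar f(X_{n_0+j}),\qquad\text{where }\bar f=\max\{-\varepsilon^{-1},\min\{f,\varepsilon^{-1}\}\}.$$

**Theorem 2.6.** *Let $G$ be admissible and $(f,\varrho)\in\mathcal F^{\rm lc}_C(D)$. Suppose that $\pi$ satisfies $\mathrm{WP}(K,\delta/(4C^2))$. Then the law of $X_{n_0}$ is within total variation distance $\sqrt\delta$ of $\pi$, and*
$$
\big(\mathbf E|S_{n,n_0}(f,\varrho)-S(f,\varrho)|^2\big)^{1/2}\le\varepsilon .
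$$
*Moreover,*
$$
n_0\prec KH^2\log^3(KC/\varepsilon),\qquad n\prec KH^2\varepsilon^{-2}\log^2(KH/\varepsilon).\tag{2.7}
$$

*Proof.* The bounds (2.7) follow from the definitions. Since $x^2\le9e^{x/4}$ for $x\ge0$, we have $\zeta_t\le\delta$ and $\zeta_{t_0}\le\delta/C^2$.

Let $g_0=1/\varrho-1$. Then $\int g_0\,\mathrm d\pi=0$, $\|g_0\|_\infty\le C$ and $\|g_0\|_2^2\le C$. By reversibility, $X_{n_0}$ has density $1+P_{t_0}^{n_0}g_0$ with respect to $\pi$. By (2.5) we have $\|P_{t_0}^{n_0}g_0\|_2^2\le2\delta$, which proves the first claim.

Next, $|f-\bar f|\le\varepsilon f^2/4$, so the truncation changes the integral by at most $\varepsilon/4$. The function $g=\bar f-S(\bar f,\varrho)$ satisfies $\|g\|_2\le1$ and $\|g\|_\infty\le2/\varepsilon$. If $X_{n_0}$ had law $\pi$, then by (2.5) the mean square of $\frac1n\sum_jg(X_{n_0+j})$ would be at most
$$
\frac2n\sum_{j=0}^{n-1}\|P_t^jg\|_2\le\frac{2(1+2\tau_t)}n+\frac{4\sqrt\delta}\varepsilon\le\frac{\varepsilon^2}4+\frac{\varepsilon^2}8 .
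$$
The actual law of $X_{n_0}$ adds at most $4\varepsilon^{-2}\sqrt\delta\le\varepsilon^2/8$. Hence the error is at most $\varepsilon/\sqrt2+\varepsilon/4<\varepsilon$. ∎

### 2.4. Notes and remarks

Proposals that preserve a known reference measure are the basis of the preconditioned Crank–Nicolson method [CRSW13].

The closest results on the number of function values are those of Gopi, Lee and Liu [GLL22]. They sample from $e^{-F-\psi}$, where $F$ is convex and $L$-Lipschitz and $\psi$ is known and $\alpha$-strongly convex, with $L^2/\alpha$ values of $F$ up to logarithmic factors. Extensions to other norms, and to metrics that are Hessians of log-Laplace transforms, are given in [GLLST23] and [GST26]. The principle that a Lipschitz constant, rather than the dimension, should set the step size comes from this work. The resolvent lets us apply it to any continuous metric, with no assumption on curvature.

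Lemma 2.2 uses the exponential weights of Davies [Da89]. Weak Poincaré inequalities were introduced in [RW01] and developed for Markov chain Monte Carlo in [ALPW22].

## 3. Poincaré inequalities for log-concave densities

We write $\operatorname{dist}$ for the Riemannian distance of $G$ on $D$.

### 3.1. General convex bodies

For $x\in D$ let $\|\cdot\|_x$ be the norm whose open unit ball is $(D-x)\cap(x-D)$. Admissibility of $G$ means that $\|v\|_x\le|v|_x$.

**Proposition 3.1.** *If $\|v\|_x\le|v|_x\le\Lambda\|v\|_x$ for all $x$ and $v$, then $\pi$ satisfies $\mathrm{WP}(16\Lambda^2,0)$ for every $\varrho\in\mathcal R_C(D)$. One can achieve $\Lambda^2=d$ on every convex body, and $\Lambda^2=2$ on the Euclidean ball.*

*Proof.* Let $a,x,y,b$ lie in this order on a chord with endpoints $a,b\in\partial D$, and let $|\cdot|$ be the Euclidean norm. Integration along $[x,y]$ gives
$$
\operatorname{dist}(x,y)\le\Lambda\int_{[x,y]}\Big(\frac1{|z-a|}+\frac1{|b-z|}\Big)|\mathrm dz|=\Lambda\log(1+d_D(x,y))\le\Lambda\, d_D(x,y),
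$$
where $d_D$ is the cross-ratio of Proposition A.1. Apply that proposition to a set $A$ and the complement of its $r$-neighbourhood, and let $r\to0$. The boundary measure of $A$ is then at least $(2\Lambda)^{-1}\min\{\pi(A),1-\pi(A)\}$. Cheeger's inequality, Proposition A.2(a), proves the first claim.

On a general body take the ellipsoid of maximal volume in the unit ball of $\|\cdot\|_x$. It is unique, and hence depends continuously on $x$. John's theorem gives $\Lambda^2=d$.

On the unit ball take the Hessian of $-\log(1-|x|^2)$. If the line $x+\lambda v$ meets the sphere at $\lambda=r_+$ and $\lambda=-r_-$, then $|v|_x^2=r_+^{-2}+r_-^{-2}$, whereas $\|v\|_x^2=\max\{r_+^{-2},r_-^{-2}\}$. ∎

On the cube this argument necessarily loses the factor $d$, and it makes no use of the bound $C$. We now use that bound to remove the loss.

### 3.2. Spectrahedra

Let $D=\{x\mid M(x)\text{ is positive definite}\}$, where $M$ is an affine map into the symmetric matrices. Polytopes correspond to diagonal $M$. The *logarithmic barrier* and its metric are
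$$
\psi=-\log\det M,\qquad G=\nabla^2\psi .
$$
Then $|v|_x$ is the Frobenius norm of $M(x)^{-1/2}(M(x+v)-M(x))M(x)^{-1/2}$. Since $D$ is bounded, $G$ is positive definite. Since the Frobenius norm dominates the operator norm, $G$ is admissible.

**Definition 3.2 (concentration constant).** We say that $\mu$ has *concentration constant* $\kappa\ge1$ if for every bounded $u$ that is $1$-Lipschitz with respect to $\operatorname{dist}$ there is a number $c$ with $\int e^{|u-c|/\kappa}\,\mathrm d\mu\le6$.

Concentration provides short Riemannian paths between two sets, but these paths may cross regions where $\varrho$ is small. Log-concavity controls $\varrho$ only along straight lines. We connect the two by means of the *Jensen gap*
$$
J(x,y)=\psi(x)+\psi(y)-2\psi\Big(\frac{x+y}2\Big).
$$

**Lemma 3.3.** *Let $x,y\in D$ and $z_\lambda=(1-\lambda)x+\lambda y$. Then $J(x,y)\le\frac14\operatorname{dist}(x,y)^2$, and*
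$$
\int_0^1\min\{\lambda,1-\lambda\}\,|y-x|^2_{z_\lambda}\,\mathrm d\lambda=J(x,y),\qquad\int_0^1|y-x|^2_{z_\lambda}\,\mathrm d\lambda\le4e^{J(x,y)}.
$$

*Proof.* Let $e^{a_i}$ be the eigenvalues of $M(x)^{-1}M(y)$. Then
$$
\phi(\lambda):=\psi(z_\lambda)=\psi(x)-\sum_i\log(1-\lambda+\lambda e^{a_i}),
$$
and therefore
$$
J(x,y)=2\sum_i\log\cosh(a_i/2)\le\frac14\sum_ia_i^2 .
$$
The map $M$ preserves lengths of curves when the positive definite cone carries its invariant metric. In that metric the distance from $M(x)$ to $M(y)$ is $(\sum_i a_i^2)^{1/2}$, see [Bh07, Theorem 6.1.6]. This proves the first claim.

We have $\phi''(\lambda)=|y-x|^2_{z_\lambda}$, so the identity follows by integration by parts. Finally,
$$
\phi'(1)-\phi'(0)=4\sum_i\sinh^2(a_i/2)\le4\prod_i\big(1+\sinh^2(a_i/2)\big)=4e^{J(x,y)}.\qquad∎
$$

The next lemma is the key step. Any coupling can be rearranged so that its straight segments cause no congestion with respect to $\pi$, while the mean Jensen gap hardly increases.

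**Lemma 3.4.** *Let $X$ and $Y$ be random points of $D$ whose laws are at most $b\pi$, and suppose that $\mathbf EJ(X,Y)\le J_0$. Then there is a pair $(X^*,Y^*)$ with the same marginal laws such that*

(i) *$\mathbf EJ(X^*,Y^*)\le J_0+1$;*

(ii) *for every $\lambda\in[0,1]$ the law of $Z_\lambda=(1-\lambda)X^*+\lambda Y^*$ is at most $b\pi$.*

*Proof.* Since $\det M$ is a nonzero polynomial, $\psi$ is bounded below on $D$ and $\mu$-integrable. Hence $\psi(X)$ and $\psi(Y)$ are integrable. By convexity so is $\psi(Z)$, where $Z=(X+Y)/2$.

Let $U$ be independent of $(X,Y)$ and uniform on a closed ball in $D$. For $\eta\in(0,1]$ put
$$
Z^\eta=(1-\eta)Z+\eta U,\qquad T=\nabla\psi(Z^\eta),\qquad L_\eta=\psi(Z^\eta)+T\cdot(Z-Z^\eta).
$$
The point $Z^\eta$ has a density and stays in a compact subset of $D$, and $\nabla\psi$ is a diffeomorphism onto its image. Thus $T$ is bounded and has a Lebesgue density $p$.

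With $\phi(\eta)=\psi(Z^\eta)$ we have $L_\eta=\phi(\eta)-\eta\phi'(\eta)$. This increases to $\psi(Z)$ as $\eta\downarrow0$, and $L_1$ is bounded. By monotone convergence we can fix $\eta$ such that $\mathbf EL_\eta\ge\mathbf E\psi(Z)-\frac12$.

Let $\nabla\Phi_0$ and $\nabla\Phi_1$ be the Brenier maps from the law of $T$ to the laws of $X$ and $Y$, see Proposition A.3(b). Define
$$
X^*=\nabla\Phi_0(T),\qquad Y^*=\nabla\Phi_1(T).
$$
The optimality of both maps gives $\mathbf E[T\cdot Z_{1/2}]\ge\mathbf E[T\cdot Z]$. By convexity of $\psi$,
$$
\mathbf E\psi(Z_{1/2})\ge\mathbf E\big[\psi(Z^\eta)+T\cdot(Z_{1/2}-Z^\eta)\big]\ge\mathbf EL_\eta\ge\mathbf E\psi(Z)-\tfrac12 .
$$
The marginal laws are unchanged, so (i) follows.

Let $\tilde\varrho$ be the Lebesgue density of $\pi$, extended by zero. Put $\Phi_\lambda=(1-\lambda)\Phi_0+\lambda\Phi_1$, so that $Z_\lambda=\nabla\Phi_\lambda(T)$. For $\lambda\in\{0,1\}$ the Monge–Ampère equation gives
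$$
p\le b\,\tilde\varrho(\nabla\Phi_\lambda)\det\nabla^2\Phi_\lambda\qquad\text{almost everywhere on }\{p>0\}.
$$
The density $\tilde\varrho$ is log-concave, and so is the determinant on positive definite matrices. The inequality therefore holds for all $\lambda\in[0,1]$. For Borel $u\ge0$, the last part of Proposition A.3(b) now yields
$$
\mathbf Eu(Z_\lambda)\le b\int(u\tilde\varrho)(\nabla\Phi_\lambda(z))\det\nabla^2\Phi_\lambda(z)\,\mathrm dz\le b\int u\,\mathrm d\pi .\qquad∎
$$

**Lemma 3.5.** *Suppose that $\mu$ has concentration constant $\kappa$. Let $u$ be locally Lipschitz, with $u=0$ on $A_0$ and $u=1$ on $A_1$, where $\pi(A_0),\pi(A_1)\ge\sigma>0$. Then*
$$
\sigma\le96\,r^4\int\Gamma(u)\,\mathrm d\pi,\qquad\text{where } r=2\kappa\log(6C/\sigma).
$$

*Proof.* The measures $\nu_i=\pi(\cdot\mid A_i)$ satisfy $\nu_i\le\pi/\sigma\le(C/\sigma)\mu$. Let $g$ be bounded and $1$-Lipschitz, and let $c$ be as in Definition 3.2. Jensen's inequality gives
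$$
\int|g-c|\,\mathrm d\nu_i\le\kappa\log(6C/\sigma)=r/2 .
$$
By Proposition A.3(a) there is a coupling of $\nu_0$ and $\nu_1$ with mean distance at most $r$.

Condition this coupling on the event that the distance is at most $2r$, which has probability at least $1/2$. The new marginal laws are carried by $A_0$ and $A_1$ and are at most $(2/\sigma)\pi$. By Lemma 3.3 we have $J\le r^2$ almost surely.

Let $(X^*,Y^*)$ be the pair provided by Lemma 3.4 with $b=2/\sigma$. Since $r\ge2$, we have $\mathbf EJ(X^*,Y^*)\le\frac32r^2$. Hence the event $E=\{J(X^*,Y^*)\le3r^2\}$ has probability at least $1/2$.

Put $\omega(\lambda)=\min\{\lambda,1-\lambda\}+e^{-3r^2}$. On $E$, Lemma 3.3 gives
$$
\int_0^1\omega(\lambda)\,|Y^*-X^*|^2_{Z_\lambda}\,\mathrm d\lambda\le3r^2+4\le4r^2 .
$$
By Lemma 3.4(ii) and Fubini's theorem, almost surely $u$ is differentiable at $Z_\lambda$ for almost all $\lambda$. On $E$, the Cauchy–Schwarz inequality therefore shows that
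$$
1=(u(Y^*)-u(X^*))^2\le4r^2\int_0^1\frac{\Gamma(u)(Z_\lambda)}{\omega(\lambda)}\,\mathrm d\lambda .
$$
We take expectations and use Lemma 3.4(ii) again. Since $\int_0^1\omega^{-1}\,\mathrm d\lambda=2\log(1+\frac12e^{3r^2})\le6r^2$, we get
$$
\frac12\le4r^2\cdot6r^2\cdot\frac2\sigma\int\Gamma(u)\,\mathrm d\pi .\qquad∎
$$

**Theorem 3.6.** *Suppose that $\mu$ has concentration constant $\kappa$. Then for all $\varrho\in\mathcal R_C(D)$ and $s\in(0,1)$ the measure $\pi$ satisfies $\mathrm{WP}(K,s)$ with*
$$
K=25000\,\kappa^4\log^4(66C/s).
$$

*Proof.* Let $u$ be locally Lipschitz with $\|u\|_\infty=1/2$. Let $v$ be $u$ minus a median of $u$ under $\pi$, so that $|v|\le1$. Put
$$
\sigma_0=s/11,\qquad r=2\kappa\log(66C/s),\qquad A_j=\{v\ge2^{-j}\}\quad(j\ge1).
$$
The function $\min\{1,(2^{j+1}v-1)_+\}$ equals $1$ on $A_j$ and vanishes on $\{v\le0\}$. Also $\pi(A_j)\le\frac12\le\pi(v\le0)$. If $\pi(A_j)\ge\sigma_0$, we apply Lemma 3.5 with $\sigma=\pi(A_j)$. Thus in every case
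$$
\pi(A_j)\le\sigma_0+96r^4\,4^{j+1}\int_{\{2^{-j-1}<v<2^{-j}\}}\Gamma(u)\,\mathrm d\pi .
$$
It follows that
$$
\int v_+^2\,\mathrm d\pi\le\sum_{j\ge1}4^{1-j}\pi(A_j)\le\frac43\sigma_0+1536\,r^4\int_{\{v>0\}}\Gamma(u)\,\mathrm d\pi .
$$
Add the corresponding bound for $-v$. The claim follows because $\frac83\sigma_0\le s/4=s\|u\|^2_\infty$ and $1536\cdot16\le25000$. ∎

### 3.3. Examples

It remains to bound $\kappa$. This concerns only the uniform distribution, and it is invariant under affine bijections.

**Proposition 3.7 (balls, simplices and their products).** *Every product of Euclidean balls and simplices has a logarithmic barrier for which $\kappa\le10$.*

*Proof.* For a product we use the block diagonal matrix $M$ formed from the factors. By Proposition A.2(b) and (c), it suffices to prove for each factor that
$$
\operatorname{Var}_\mu(u)\le96\int\Gamma(u)\,\mathrm d\mu .\tag{3.1}
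$$

For the unit ball take $M(x)=\begin{pmatrix}1&x^T\\x&I\end{pmatrix}$. Then $\det M(x)=1-|x|^2$, and Proposition 3.1 gives (3.1) with constant $32$.

Write the simplex as $\{x\in(0,1)^k\mid\sum_i x_i=1\}$ and take $M(x)=\operatorname{diag}(x)$. Then $|v|_x^2=\sum_i v_i^2/x_i^2$. At each point of differentiability there is a vector $\beta\in\mathbb R^k$ with $|\beta|^2=\Gamma(u)$ such that $\partial_vu=\sum_i\beta_iv_i/x_i$ for all tangent vectors $v$.

Fix all coordinates other than $x_i$ and $x_j$. Then $x_i$ is uniform on an interval, and its distance to the boundary of that interval is $\min\{x_i,x_j\}$. Proposition 3.1 in dimension one bounds the conditional variance, and we get
$$
\mathbf E\operatorname{Var}_{ij}(u)\le16\,\mathbf E\Big[\min\{x_i,x_j\}^2\Big(\frac{\beta_i}{x_i}-\frac{\beta_j}{x_j}\Big)^2\Big]\le32\,\mathbf E[\beta_i^2+\beta_j^2].
$$
By Proposition A.4,
$$
\operatorname{Var}_\mu(u)\le\frac{3}{k+1}\cdot32(k-1)\int\Gamma(u)\,\mathrm d\mu,
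$$
which implies (3.1). ∎

**Proposition 3.8 (density and correlation matrices).** *Let $D$ be the set of positive definite $k\times k$ matrices with trace one, or with unit diagonal, and let $M(x)=x$. Then $\mu$ has a concentration constant $\kappa\prec\log k$.*

*Proof.* Let $\mu'$ be the probability measure proportional to $e^{-\psi/2}\mu$, and put
$$
b=\int\frac{\mathrm d\mu}{\mathrm d\mu'}\,\mathrm d\mu=\int e^{-\psi/2}\,\mathrm d\mu\int e^{\psi/2}\,\mathrm d\mu .
$$
Let $u$ be bounded and $1$-Lipschitz, and let $c=\int u\,\mathrm d\mu'$. Proposition A.2(d) and (c) give $\int e^{|u-c|/\sqrt2}\,\mathrm d\mu'\le6$. The Cauchy–Schwarz inequality then gives $\int e^{|u-c|/3}\,\mathrm d\mu\le\sqrt{6b}$. By Jensen's inequality, $\kappa=3\log(6b)$ is a concentration constant.

To estimate $b$, let $Y$ be a $k\times k$ Wishart matrix with $k+1$ degrees of freedom. Its density on the positive definite cone is proportional to $e^{-\operatorname{tr}Y/2}$. Normalize $Y$ to have trace one, respectively unit diagonal. The result $X$ is uniform on $D$ and independent of the normalizing factors. Hence $\det Y=\xi\det X$ with $\xi>0$ independent of $X$.

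By the Bartlett decomposition, $(\det Y)^{1/2}$ is distributed as a product of independent chi variables $\chi_2,\dots,\chi_{k+1}$. We have $\mathbf E\chi_j^{-1}=1/\mathbf E\chi_{j-1}$ and $\mathbf E\xi^{1/2}\,\mathbf E\xi^{-1/2}\ge1$. Therefore
$$
b\le\mathbf E(\det Y)^{1/2}\,\mathbf E(\det Y)^{-1/2}=\frac{\mathbf E\chi_{k+1}}{\mathbf E\chi_1}\le\sqrt{2(k+1)}.\qquad∎
$$

### 3.4. Notes and remarks

Proposition 3.1 is the usual way of obtaining isoperimetry for Dikin walks, going back to Kannan and Narayanan [KN12]. For the uniform distribution on a polytope, the Poincaré constant in the barrier metric also governs the sampler of [GSTY26].

Theorem 3.6 is modelled on E. Milman's theorem that concentration implies isoperimetry under a curvature condition [Mi09]. Its consequences for log-concave perturbations in the Euclidean metric are studied in [Mi09] and [BK20]. That theorem does not apply here, since a convex $V$ need not be geodesically convex in the barrier metric.

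Interpolation through two Brenier maps with a common source is due to Barthe [Ba98], and it gives the generalized geodesics of [AGS08]. Lemma 3.4 chooses the source to be, up to smoothing, the law of $\nabla\psi$ at the midpoints. This choice is what preserves the Jensen gap. The dyadic argument in Theorem 3.6 is Maz'ya's capacity method, in the form used for weak Poincaré inequalities in [BCR05].

## 4. Applications

### 4.1. Upper bounds for the complexity

*Proof of Theorem 4.1.* Let $s=\delta/(4C^2)$. Suppose that $D$ has an admissible metric for which $\mathrm{WP}(K,s)$ holds for all $\varrho\in\mathcal R_C(D)$. By Theorem 2.6,
$$
\mathrm{comp}(\varepsilon,\mathcal F^{\rm lc}_C(D))\le n+n_0+1\prec K\,\varepsilon^{-2}\log^2C\,\log^3(KC/\varepsilon).\tag{4.1}
$$
Proposition 3.1 gives $K=16d$ for every body and $K=32$ for the ball. This proves (iii) and the last claim of (i).

For a spectrahedron, Theorem 3.6 gives $K\prec\kappa^4\log^4(C/\varepsilon)$. Proposition 3.7 then yields (i). Proposition 3.8 yields (ii), because in that case $\log^3(KC/\varepsilon)\prec\log^3(C/\varepsilon)\log k$. ∎

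More generally, (4.1) shows that on every polytope and every spectrahedron the complexity is at most $\varepsilon^{-2}$ times a polynomial in $\kappa$ and $\log(C/\varepsilon)$.

### 4.2. A lower bound

**Theorem 4.2.** *For $D=(-1,1)^d$ we have*
$$
\varepsilon^{-2}+\min\{d,\log C\}\prec\mathrm{comp}(\varepsilon,\mathcal F_C^{\rm lc}(D)).
$$

*Proof.* The term $\varepsilon^{-2}$ is Bakhvalov's classical bound for $\varrho=1$ and $|f|\le1$, see [NW10]. For the second term let $k=\min\{d,\lfloor H/2\rfloor\}$. We may assume that $k$ exceeds a large absolute constant.

Let $\theta$ be uniform on the sphere of radius $\sqrt k$ in $\mathbb R^k\subset\mathbb R^d$, and put $\varrho_\theta(x)=e^{\theta\cdot x}$. Since $\sum_i|\theta_i|\le k$, we have $\varrho_\theta\in\mathcal R_C(D)$. By the law of large numbers,
$$
\frac1k\log\int\varrho_\theta\,\mathrm d\mu=\frac1k\sum_{i\le k}\log\frac{\sinh\theta_i}{\theta_i}
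$$
converges in probability to a constant $3c\in(0,1)$. Let $f_\theta$ be the indicator function of $\{\theta\cdot x>ck\}$. With probability at least $3/4$ we have $\int\varrho_\theta\,\mathrm d\mu\ge e^{2ck}$, and then
$$
S(f_\theta,\varrho_\theta)\ge1-e^{-ck}\ge3/4 .
$$

Run an algorithm with $n\le c^2k/4$ nodes on the input $(0,\varrho_\theta)$. Project the nodes to $\mathbb R^k$ and orthonormalize them successively, adding an arbitrary new direction in case of linear dependence. This gives vectors $e_1,\dots,e_n$. Each $e_j$ is determined by the random choices of the algorithm and the numbers $\theta\cdot e_i$ with $i<j$.

By rotation invariance, $(\theta\cdot e_j)_{j\le n}$ has the law of $(\theta_1,\dots,\theta_n)$. Hence $\sum_j(\theta\cdot e_j)^2\le4n\le c^2k$ with probability at least $3/4$. The projected nodes have length at most $\sqrt k$, so in this case $f_\theta$ vanishes at every node.

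Thus, with probability at least $1/2$, the algorithm returns the same value for $(f_\theta,\varrho_\theta)$ and $(-f_\theta,\varrho_\theta)$, while $S(f_\theta,\varrho_\theta)\ge3/4$. Its worst case mean square error is at least $9/32>\varepsilon^2$. ∎

### 4.3. Notes and remarks

Apart from the bound $C\varepsilon^{-2}$ of [MN07], the earlier bounds known to us for the whole class $\mathcal R_C(D)$ come from general log-concave samplers. These include hit-and-run [LV06], applied to integration under a variability condition in [Ru13], and the method of Kook and Vempala [KV24]. Up to logarithms, the latter needs $d^{3.5}$ evaluations for rounding and then $d^2$ per sample.

Those algorithms solve a harder problem, since they do not know the support in advance. For an unknown convex body, nearly $d^2$ queries are necessary to obtain one sample [Ve26]. Theorem 4.1 shows that a known domain and a bound on $\sup\varrho/\inf\varrho$ reduce the dependence on $d$ to a nearly linear one on every body. On the cube, the simplex and the ball they remove it.

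Our results have three limitations.

- They concern oracle calls only. We give no bound on the arithmetic cost of drawing from $R$.
- The exponents $5$ and $9$ are probably not optimal. Theorem 4.2 excludes only exponents below $1$.
- We have not decided whether a bound $\varepsilon^{-2}\operatorname{polylog}(C/\varepsilon)$ holds uniformly over all convex bodies.

## Appendix

We collect the published results used above.

**Proposition A.1 (cross-ratio isoperimetry, [LV07, Theorem 2.5]).** *For $a,x,y,b$ in this order on a chord of $D$ with endpoints $a,b$, put*
$$
d_D(x,y)=\frac{|x-y|\,|a-b|}{|a-x|\,|y-b|}.
$$
*If $\pi$ is a log-concave probability measure with support $\overline D$, and $A_1,A_2,A_3$ is a measurable partition of $D$, then*
$$
\pi(A_3)\ge\inf_{x\in A_1,\,y\in A_2}d_D(x,y)\ \pi(A_1)\pi(A_2).
$$

**Proposition A.2 (Poincaré inequalities, see [Le01], [BL97], [BL76]).** *Say that a probability measure $\nu$ with a positive density on $D$ has Poincaré constant $K$ if $\operatorname{Var}_\nu(u)\le K\int\Gamma(u)\,\mathrm d\nu$ for all bounded locally Lipschitz $u$.*

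(a) *If every Borel set $A$ has Minkowski boundary measure at least $\gamma\min\{\nu(A),1-\nu(A)\}$, then $\nu$ has Poincaré constant $4/\gamma^2$.*

(b) *A product of measures with Poincaré constant $K$ has Poincaré constant $K$ for the product metric.*

(c) *If $\nu$ has Poincaré constant $K$, and $u$ is bounded and $1$-Lipschitz with mean zero, then $\int e^{u/\sqrt K}\,\mathrm d\nu\le3$.*

(d) *If $G=\nabla^2\psi$ and $\nu$ has density proportional to $e^{-\alpha\psi}$ on $D$, where $\alpha>0$, then $\nu$ has Poincaré constant $1/\alpha$.*

**Proposition A.3 (optimal transport, see [Vi03], [Mc97]).**

(a) *For two probability measures $\nu_0,\nu_1$ on $(D,\operatorname{dist})$, the least mean distance of a coupling is attained. It equals the supremum of $\int g\,\mathrm d\nu_1-\int g\,\mathrm d\nu_0$ over bounded $1$-Lipschitz $g$.*

(b) *Let $T$ be a bounded random vector with Lebesgue density $p$. Let $\nu$ be a probability measure with bounded support and Lebesgue density $p_\nu$. Then there is a convex $\Phi\colon\mathbb R^d\to\mathbb R$ such that $\nabla\Phi(T)$ has law $\nu$ and maximizes $\mathbf E[T\cdot X]$ among all $X$ with law $\nu$. With the Hessian in the sense of Alexandrov,*
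$$
p=p_\nu(\nabla\Phi)\det\nabla^2\Phi\qquad\text{almost everywhere on }\{p>0\}.
$$
*Moreover, every convex $\Phi\colon\mathbb R^d\to\mathbb R$ and every Borel $u\ge0$ satisfy*
$$
\int u(\nabla\Phi)\det\nabla^2\Phi\,\mathrm dz\le\int u\,\mathrm dx .
$$

**Proposition A.4 (spectral gap of the flat Kac model, [GF08], [Ca08]).** *Let $\mu$ be uniform on $\{x\in(0,1)^k\mid\sum_i x_i=1\}$ with $k\ge2$. Let $\operatorname{Var}_{ij}$ be the conditional variance given all coordinates except $x_i$ and $x_j$. Then*
$$
\operatorname{Var}_\mu(u)\le\frac3{k+1}\sum_{i<j}\mathbf E\operatorname{Var}_{ij}(u),\qquad u\in L_2(\mu).
$$
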